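# A Short Proof of the Complexity Bound for Exclusion Algorithms in Optimization

Claude

*Autonomous unpublished manuscript*

Allgower, Erdmann, and Georg proved that the breadth-first exclusion algorithm for minimizing a function over a box, run with their lower bounds of order $q$, keeps a bounded number of boxes per bisection level, provided that every global minimal point has some uniform order $p<q$. This note gives a short, direct proof under the same hypotheses. Points which are not minimal are treated as points of order zero. A single inequality, from which the level cancels, then applies near every point of the domain, and a finite covering finishes the proof.

## 1. INTRODUCTION

An exclusion algorithm searches a box for the global minimum of a function $f$ by bisecting repeatedly and discarding the pieces on which a lower bound for $f$ exceeds a value already found. Its cost is governed by the number of pieces that remain on each level.

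For systems of equations, bounds on this number were obtained in [7] for regular zero points. They were extended to certain singular zero points by Georg [3], who introduced the dominant functions used below. Allgower, Erdmann, and Georg [1, Theorem 25] proved the corresponding result for minimization: with lower bounds of order $q$, the number stays bounded if each global minimal point has some uniform order $p<q$. We restate this as Theorem 12.

The same question is studied as the cluster problem in [2, 4, 6], and a related count underlies optimistic optimization [5]. The usual argument there takes an error estimate valid for all boxes of a given size and counts the boxes in a sublevel set of $f$. At singular minimal points this does not suffice for the present lower bounds; see Remark 14. We know of no proof of the full theorem other than the one in [1].

That proof is indirect. It assumes a sequence of retained boxes which are far from all minimal points relative to their size, and extracts a convergent subsequence. It identifies the limit as a minimal point by first proving that the algorithm converges. It then lowers the order of the test by a monotonicity property and obtains a contradiction from Taylor estimates. A second argument shows that the minimal points are finite in number and counts the boxes around them.

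We keep the Taylor estimates of [1, proof of Lemma 22], including the comparison with the midpoint of a box containing a minimal point, and we use the standard count of grid points. The other steps become unnecessary if we estimate near *every* point of the domain. A point which is not minimal satisfies the growth condition for $p=0$ automatically, so the same estimate applies to it. The proof therefore needs no sequences, no convergence of the algorithm, no comparison of tests of different orders, and no finiteness of the set of minimal points. No result of [1] is assumed.

Inequalities and absolute values of vectors are taken componentwise, and $\|\cdot\|$ is the max norm. An *interval* is a box $\sigma=[m_\sigma-r_\sigma,\,m_\sigma+r_\sigma]\subset\mathbb R^n$ whose radius $r_\sigma$ has positive entries. We fix an initial interval $\Lambda$ and a continuous function $f\colon\Lambda\to\mathbb R$. We put $f_*=\min_\Lambda f$ and call $\xi\in\Lambda$ *minimal* if $f(\xi)=f_*$.

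## 2. THE EXCLUSION ALGORITHM FOR MINIMIZATION

Suppose that each interval $\sigma\subset\Lambda$ comes with a *lower bound* $E_f(\sigma)\le\min_\sigma f$. The following is [1, Algorithm 4], run without termination.

**ALGORITHM 1.** Start with the list $\Gamma_0=\{\Lambda\}$ and the value $M=f(m_\Lambda)$. On level $\ell=1,2,\dots$, carry out these two steps for $a=1,\dots,n$ in turn:

1. Replace every interval in the list by its two halves along axis $a$.
2. Go through the new list. Discard $\sigma$ if $E_f(\sigma)>M$. Otherwise keep it and replace $M$ by $\min(M,f(m_\sigma))$.

The list at the end of level $\ell$ is called $\Gamma_\ell$.

The intervals in $\Gamma_\ell$ have radius $2^{-\ell}r_\Lambda$. Their midpoints are distinct points of a grid whose spacing along axis $i$ is $2^{1-\ell}r_\Lambda(i)$. We need only one further property of the algorithm.

**LEMMA 2.** *Let $\eta$ be minimal and $\ell\ge1$. Then there is a $y\in\Lambda$ with $\|y-\eta\|\le 2^{1-\ell}\|r_\Lambda\|$ such that $E_f(\sigma)\le f(y)$ for all $\sigma\in\Gamma_\ell$.*

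*Proof.* Since $M$ is always a value of $f$, an interval $\tau$ containing $\eta$ satisfies $E_f(\tau)\le f_*\le M$ and is never discarded. So some $\tau\in\Gamma_{\ell-1}$ contains $\eta$, and we take $y=m_\tau$. Throughout level $\ell$ we have $M\le f(y)$, and each $\sigma\in\Gamma_\ell$ passed the test $E_f(\sigma)\le M$ on that level. ∎

## 3. LOWER BOUNDS FROM DOMINANT FUNCTIONS

For a multi-index $\alpha$, let $\partial^\alpha$ denote the corresponding partial derivative divided by $\alpha!$. With the probability measure $\omega_k(ds)=k(1-s)^{k-1}ds$ on $[0,1]$, Taylor's formula reads

$$
\varphi(x+z)=\sum_{|\alpha|<k}\partial^\alpha\varphi(x)\,z^\alpha+\sum_{|\beta|=k}z^\beta\int_0^1\partial^\beta\varphi(x+sz)\,\omega_k(ds). \tag{3}
$$

Fix an integer $q\ge1$. As in [1], the derivatives of order less than $q$ of our functions are absolutely continuous, so that (3) applies to these functions and their derivatives up to total order $q$. The set $|\Lambda|=\{|x|:x\in\Lambda\}$ is an interval with upper corner $b=|m_\Lambda|+r_\Lambda$.

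**DEFINITION 4** (see [1, 3]). A function $g$ on $|\Lambda|$ *dominates $f$ with order $q$*, written $f\prec_q g$, if for each $|\alpha|\le q$ the function $\partial^\alpha g$ is nonnegative and nondecreasing in every variable, and $|\partial^\alpha f(x)|\le\partial^\alpha g(|x|)$ for all $x\in\Lambda$.

In particular, the derivatives of $f$ and $g$ up to order $q$ are bounded by the numbers $\partial^\alpha g(b)$. For an interval $\sigma\subset\Lambda$ with midpoint $m$ and radius $r$, the estimate of [1, (20)] is

$$
E_f(\sigma)=f(m)-\bigl(g(|m|+r)-g(|m|)\bigr)+\sum_{0<|\alpha|<q}\bigl(\partial^\alpha g(|m|)-|\partial^\alpha f(m)|\bigr)r^\alpha. \tag{5}
$$

Here $|m|+r\in|\Lambda|$, because it is the absolute value of a corner of $\sigma$. For completeness we include the verification, which follows [1, Section 4], that (5) is a lower bound.

**LEMMA 6.** *Let $f\prec_q g$. Then (5) is a lower bound for $f$ on $\sigma$, and*

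$$
f(m)-E_f(\sigma)\le\sum_{0<|\alpha|<q}|\partial^\alpha f(m)|\,r^\alpha+\sum_{|\beta|=q}\partial^\beta g(b)\,r^\beta. \tag{7}
$$

*Proof.* Expanding $g(|m|+r)$ about $|m|$ turns (5) into

$$
f(m)-E_f(\sigma)=\sum_{0<|\alpha|<q}|\partial^\alpha f(m)|\,r^\alpha+\sum_{|\beta|=q}r^\beta\int_0^1\partial^\beta g(|m|+sr)\,\omega_q(ds),
$$

which gives (7). If $|z|\le r$, then $|\partial^\beta f(m+sz)|\le\partial^\beta g(|m|+sr)$. Hence the right side majorizes the expansion (3) of $f(m)-f(m+z)$ term by term, and $E_f(\sigma)\le f(m+z)$. ∎

## 4. COMPLEXITY RESULTS

From now on $f\prec_q g$, and Algorithm 1 is run with the lower bound (5).

**DEFINITION 8** ([1, Definition 21]). A minimal point $\xi$ has *uniform order* $p$, where $p\ge0$ is an integer, if $\partial^\alpha f(\xi)=0$ for $0<|\alpha|\le p$ and, for some $\varepsilon>0$,

$$
\varepsilon\|x-\xi\|^{p+1}\le f(x)-f_*\qquad\text{for all }x\in\Lambda\text{ with }\|x-\xi\|\le\varepsilon. \tag{9}
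$$

If $\xi$ is not minimal, then $f-f_*$ is continuous and positive at $\xi$. So (9) holds at such a point too, with $p=0$ and $\varepsilon$ small. This allows the next lemma to cover all of $\Lambda$.

**LEMMA 10.** *Suppose that every minimal point has some uniform order $p<q$. Then for each $\xi\in\Lambda$ there are $\varepsilon,A>0$ such that, for all $\ell\ge1$ and all $\sigma\in\Gamma_\ell$,*

$$
\|m_\sigma-\xi\|\le\varepsilon\quad\Longrightarrow\quad\|m_\sigma-\xi\|\le A\,2^{-\ell}.
$$

*Proof.* If $\xi$ is minimal, let $p$ be its order and put $\eta=\xi$. Otherwise put $p=0$ and let $\eta$ be any minimal point. In both cases (9) holds for some $\varepsilon>0$, and the derivatives $\partial^\alpha f$ with $0<|\alpha|\le p$ vanish at $\xi$ and at $\eta$.

Write $h=2^{-\ell}$, $m=m_\sigma$, and $\|m-\xi\|=th\le\varepsilon$, and take $y$ from Lemma 2. The constants below are independent of $\ell$ and $\sigma$. Expand $f$ about $\eta$, and $\partial^\alpha f$ about $\xi$, with remainders of total order $p+1\le q$. Only $f(\eta)=f_*$ and the remainders survive, so

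$$
f(y)-f_*=O(h^{p+1}),\qquad 
|\partial^\alpha f(m)|\,r_\sigma^\alpha=O\bigl(t^{\,p+1-|\alpha|}\,h^{p+1}\bigr)\quad(0<|\alpha|\le p).
$$

Every other term on the right of (7) has a bounded coefficient and degree at least $p+1$ in $r_\sigma$, and is therefore $O(h^{p+1})$. Using (9) and $E_f(\sigma)\le f(y)$, we obtain

$$
\varepsilon\,(th)^{p+1}\le f(m)-f_*\le\bigl(f(m)-E_f(\sigma)\bigr)+\bigl(f(y)-f_*\bigr)\le C\,(1+t+\dots+t^p)\,h^{p+1}. \tag{11}
$$

The factor $h^{p+1}$ cancels. If $t\ge1$, what remains gives $\varepsilon t^{p+1}\le C(p+1)t^p$. Hence $t\le A:=\max\{1,\,C(p+1)/\varepsilon\}$. ∎

**THEOREM 12** ([1, Theorem 25]). *Let $f\prec_q g$ on $\Lambda$, and suppose that every minimal point has some uniform order $p<q$, which may depend on the point. Then the lists generated by Algorithm 1 with the lower bound (5) satisfy $\sup_\ell\#\Gamma_\ell<\infty$.*

*Proof.* The open balls $\{\|x-\xi\|<\varepsilon\}$ of Lemma 10 cover the compact set $\Lambda$. Choose a finite subcover, with centers $\xi_1,\dots,\xi_N$, and let $A$ be the largest of the corresponding constants. Every midpoint of an interval in $\Gamma_\ell$ lies in one of the $N$ cubes $\{\|x-\xi_j\|\le A2^{-\ell}\}$. These cubes have side $2^{1-\ell}A$, and the grid of midpoints has spacings $2^{1-\ell}r_\Lambda(i)$. Therefore

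$$
\#\Gamma_\ell\le N\prod_{i=1}^n\Bigl(1+\frac{A}{r_\Lambda(i)}\Bigr)\qquad\text{for all }\ell\ge1. \qquad ∎
$$

*Remark 13.* The localization statement [1, Lemma 22] also follows. If $\xi_j$ is not minimal, then $f-f_*$ has a positive lower bound on the part of its ball lying in $\Lambda$, while (11) gives $f(m)-f_*\le C2^{-\ell}$ for the midpoints there. For large $\ell$ that ball thus contains no midpoint of an interval in $\Gamma_\ell$. Each such midpoint is then within $A2^{-\ell}$ of a minimal point.

*Remark 14.* It is essential that (11) lets the error of the lower bound depend on the distance from $\xi$. Take $f=g=x^4$ on $[-1,1]$ and $q=4$. For $m\ge r$ we find

$$
\min_\sigma f-E_f(\sigma)=12m^2r^2+2r^4 .
$$

So the best error estimate valid for all intervals of radius $h$ is $O(h^2)$. The sublevel set $\{f\le h^2\}$ contains on the order of $h^{-1/2}$ such intervals, and counting them gives no bound independent of the level. Theorem 12 nevertheless applies, with $p=3$.

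## 5. SUMMARY

Under the hypotheses of Theorem 12, the proof consists of three steps:

1. Give each minimal point its uniform order, and every other point of $\Lambda$ the order zero.
2. Near any point, measure the distance to a retained midpoint in units of $2^{-\ell}$. By Taylor's formula this distance $t$ satisfies $\varepsilon t^{p+1}\le C(1+t+\dots+t^p)$ on every level, and so it is bounded.
3. Cover $\Lambda$ by finitely many of these neighborhoods and count grid points.

## REFERENCES

1. E. Allgower, M. Erdmann, and K. Georg, On the complexity of exclusion algorithms for optimization, *J. Complexity* **18** (2002), 573–588.
2. K. Du and R. B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* **5** (1994), 253–265.
3. K. Georg, Improving the efficiency of exclusion algorithms, *Adv. Geom.* **1** (2001), 193–210.
4. R. Kannan and P. I. Barton, The cluster problem in constrained global optimization, *J. Global Optim.* **69** (2017), 629–676.
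5. R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, *in* "Advances in Neural Information Processing Systems 24," 2011.
6. A. Wechsung, S. D. Schaber, and P. I. Barton, The cluster problem revisited, *J. Global Optim.* **58** (2014), 429–438.
7. Z.-B. Xu, J.-S. Zhang, and W. Wang, A cell exclusion algorithm for determining all the solutions of a nonlinear system of equations, *Appl. Math. Comput.* **80** (1996), 181–208.
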